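\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pnorm}[1]{\lVert #1\rVert_{\sP}}
\newcommand{\CDCG}{\texttt{CDCG}}

\title{A Short Proof of the Optimal Guarantee for\\
Submodular Maximization with Distributed Constraints}
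\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents who each choose one action so as to maximize a
common monotone submodular function. Robey, Adibi, Schlotfeldt, Hassani and
Pappas showed that $T$ rounds of their Constraint-Distributed Continuous Greedy
(\CDCG) algorithm give every agent a $(1-1/e)$ fraction of the optimal value,
up to an explicit error of order $1/T$. We give a short, self-contained proof
of this theorem with the same error term. The idea is to measure disagreement
between agents in the norm defined by the matroid polytope. In this norm, the
analysis of the network is one scalar geometric series, and the approximation
ratio then follows from one differential inequality. The same series shows that
the local iterates can be infeasible only in the last few rounds, which closes
a gap in the original argument.
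\end{abstract}

\section{Introduction}

Teams of agents often have to coordinate their choices without a central
planner. Two typical questions are the following.
\begin{itemize}
\item \textit{(Coverage)} Which region should each sensor watch so that the
network sees as much as possible? \citep{corah}
\item \textit{(Monitoring)} Where should each robot take measurements so that
the team learns the most? \citep{singh}
\end{itemize}
In both cases, the team maximizes a set function with diminishing returns, and
each agent contributes an action from its own list. \citet{robey} designed
\CDCG{} for this task. Their main theorem states that it attains the optimal
ratio $1-1/e$, up to a vanishing error, although agents talk only to their
neighbors. In this paper, we look for the most direct route to that theorem.

\paragraph{Contributions.}
The original proof rests on four lemmas and a corollary. It stacks the local
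iterates and bounds their disagreement with Kronecker products, assembles an
approximate global gradient from projections of the local gradients, and
combines this with a second-order estimate for each step to obtain a recursion.
Our proof has no stacked system, assembled gradient, or second-order estimate.
It is based on three observations.
\begin{enumerate}
\item Only agent $j$ ever adds mass to the coordinates of its own actions.
Hence, in the norm defined by the polytope, the disagreement is bounded by a
scalar geometric series (Lemma~\ref{lem:network}).
\item If we join the successive network averages by line segments, then
discretization and disagreement become a single error: each agent evaluates the
gradient slightly away from the current point of the path. One display,
\eqref{eq:ode}, accounts for both.
\item Since the objective increases along this path, the last few rounds can be
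ignored. In all earlier rounds, the first observation shows that the local
iterates are feasible.
\end{enumerate}
The third observation is needed for correctness. \citet{robey} assume Lipschitz
bounds on the polytope but apply them at the local iterates, which can lie
outside it. We use these bounds only where they are assumed. The resulting
error is also smaller than the original one whenever the guarantee is positive.

\section{Related work}

The closest work is \citep{robey}, which contains the algorithm, the theorem,
and the only earlier proof of it that we know. That proof adapts the analysis
of \citet{mokhtari}, where the objective is distributed and the constraint is
shared. Like both papers, we compare each agent with the network average.
\citet{wai} similarly treat decentralized Frank--Wolfe as an inexact method run
on the average. Entrywise bounds on products of weight matrices are a standard
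tool in consensus optimization; see \citet{nedic}.

In the centralized setting, the greedy algorithm gives the ratio $1/2$
\citep{fisher}, and the continuous greedy algorithm gives $1-1/e$
\citep{vondrak,calinescu}. Lemma~\ref{lem:gradient}(a) and the error-free form
of our differential inequality are taken from the latter two papers.
\citet{bian} allow errors in the linear maximization step. The idea of stopping
continuous greedy early in order to remain in a shrunken polytope appears in
\citep{feldman,chekuri}. We stop only the analysis, and leave the algorithm
unchanged.

In another direction, \citet{rezazadeh} obtain curvature-dependent guarantees
with sampled gradients and distributed rounding. Their agents take
coordinatewise maxima instead of averages, so their theorem concerns a
different algorithm.

\section{Preliminaries}

\paragraph{Notation.}
Vectors and matrices are written in bold, and $\norm{\cdot}$ is the Euclidean
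norm. The finite ground set $\Y$ is partitioned into blocks $\Y_1,\dots,\Y_n$.
For $\bz\in\R^{\Y}$, we define the norm
\[
  \pnorm{\bz}:=\max_{1\le j\le n}\ \sum_{a\in\Y_j}|z_a| .
\]

\paragraph{Background and relevant definitions.}
A function $f:2^{\Y}\to\R_+$ is \textit{normalized} if $f(\varnothing)=0$. It is
\textit{monotone} if the increments $f(\sS\cup\{a\})-f(\sS)$, for $a\notin\sS$,
are nonnegative, and \textit{submodular} if they do not increase as $\sS$ grows.
Its \textit{multilinear extension} is the polynomial
\[
  F(\bz):=\sum_{\sS\subseteq\Y}p_{\bz}(\sS)f(\sS),
  \qquad
  p_{\bz}(\sS):=\prod_{b\in\sS}z_b\prod_{b\notin\sS}(1-z_b).
\]
If $\bz\in[0,1]^{\Y}$, then $p_{\bz}$ is the law of a random set that contains
each element $b$ independently with probability $z_b$.

\section{Problem Statement}

Each of $n$ agents may select at most one action, with agent $j$ choosing from
$\Y_j$. The team's reward is a normalized, monotone, submodular function $f$ of
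the selected set. The theorem concerns the usual relaxation of this task.

\begin{problem}[Continuous relaxation]\label{prob}
Maximize $F$ over the partition matroid polytope
\[
  \sP:=\{\by\in\R_+^{\Y}:\ \pnorm{\by}\le1\}.
\]
\end{problem}

\noindent We write $\by^*$ for a maximizer, and $\Delta_j$ for the set of points
of $\sP$ that are supported on $\Y_j$. Thus $\sP=\Delta_1+\dots+\Delta_n$.

\section{Constraint-Distributed Continuous Greedy}

The algorithm of \citet{robey} takes a number of rounds $T$ and a weight matrix
$\W=(w_{ij})$, where $w_{ij}=0$ unless $i$ and $j$ are equal or are neighbors in
the communication graph. Agent $i$ starts from $\by_i^0=\zero$. In round
$t=1,\dots,T$, it computes
\begin{equation}\label{eq:alg}
  \bv_i^t\in\operatorname*{arg\,max}_{\bv\in\Delta_i}
  \langle\nabla F(\by_i^{t-1}),\bv\rangle,
  \qquad
  \by_i^t=\sum_{j=1}^n w_{ij}\by_j^{t-1}+\frac nT\,\bv_i^t .
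\end{equation}
Ties are broken arbitrarily.

The factor $n$ makes up for the dilution caused by averaging, but it can push
$\by_i^t$ out of $\sP$. For example, suppose that each agent has one action,
$f(\sS)=|\sS|$, and all weights equal $1/n$. Then the $i$th coordinate of
$\by_i^T$ is $1+(n-1)/T$.

\section{Convergence Analysis}

Inequality \eqref{eq:main} below is Theorem~3 of \citet{robey}. Inequality
\eqref{eq:sharp} is a by-product of our proof.

\begin{theorem}\label{thm:main}
Let $T$ be a positive integer. Under the assumptions of Appendix~A, the final
\CDCG{} iterate of every agent $i$ satisfies
\begin{equation}\label{eq:main}
  F(\by_i^T)\ge\Big(1-\frac1e\Big)F(\by^*)
  -\left[\frac{LD^2}{2T}
  +\frac{LD^2(n^2+n^{5/2})+n^{5/2}DG}{T(1-\beta)}\right].
\end{equation}
Moreover, if $T\ge 2n^2/(1-\beta)$, which is the case whenever the right side
of \eqref{eq:main} is positive, then
\begin{equation}\label{eq:sharp}
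  F(\by_i^T)\ge\Big(1-\frac1e\Big)F(\by^*)
  -\frac{2n^{3/2}LD^2+e\,nDG}{T(1-\beta)} .
\end{equation}
\end{theorem}

\noindent Here $D$ bounds the diameter of $\sP$, the numbers $G$ and $L$ are
Lipschitz constants of $F$ and $\nabla F$ on $\sP$, and $1-\beta$ is the
spectral gap of $\W$. In particular, $O(1/\epsilon)$ rounds bring the additive
error below $\epsilon$. Appendix~B contains the two lemmas that we need, and
Appendix~C derives the theorem from them.

\section{Conclusion}

We have reproved the guarantee for \CDCG{} from a single fact about the network:
every agent stays within $n/(T(1-\beta))$ of the average in the norm of the
polytope. This fact controls both the quality of the agents' choices and the
feasibility of their iterates, so the classical continuous greedy argument can
be applied directly.

\begin{thebibliography}{99}

\bibitem[Bian et~al.(2017)]{bian}
A.~A. Bian, B.~Mirzasoleiman, J.~M. Buhmann, and A.~Krause.
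Guaranteed non-convex optimization: Submodular maximization over continuous
domains. In \emph{AISTATS}, 2017. arXiv:1606.05615.

\bibitem[Calinescu et~al.(2011)]{calinescu}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM Journal on Computing}, 40(6):1740--1766, 2011.

\bibitem[Chekuri et~al.(2014)]{chekuri}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention
resolution schemes. \emph{SIAM Journal on Computing}, 43(6):1831--1879, 2014.

\bibitem[Corah and Michael(2018)]{corah}
M.~Corah and N.~Michael.
Distributed submodular maximization on partition matroids for planning on large
sensor networks. In \emph{IEEE CDC}, pages 6792--6799, 2018.

\bibitem[Feldman et~al.(2011)]{feldman}
M.~Feldman, J.~Naor, and R.~Schwartz.
A unified continuous greedy algorithm for submodular maximization.
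In \emph{FOCS}, 2011.

\bibitem[Fisher et~al.(1978)]{fisher}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey.
An analysis of approximations for maximizing submodular set functions---II.
\emph{Mathematical Programming Study}, 8:73--87, 1978.

\bibitem[Mokhtari et~al.(2018)]{mokhtari}
A.~Mokhtari, H.~Hassani, and A.~Karbasi.
Decentralized submodular maximization: Bridging discrete and continuous
settings. arXiv:1802.03825, 2018.

\bibitem[Nedi\'c and Ozdaglar(2009)]{nedic}
A.~Nedi\'c and A.~Ozdaglar.
Distributed subgradient methods for multi-agent optimization.
\emph{IEEE Transactions on Automatic Control}, 54(1):48--61, 2009.

\bibitem[Rezazadeh and Kia(2021)]{rezazadeh}
N.~Rezazadeh and S.~S. Kia.
Distributed strategy selection: A submodular set function maximization
approach. arXiv:2107.14371, 2021.

\bibitem[Robey et~al.(2021)]{robey}
A.~Robey, A.~Adibi, B.~Schlotfeldt, H.~Hassani, and G.~J. Pappas.
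Optimal algorithms for submodular maximization with distributed constraints.
In \emph{Learning for Dynamics and Control}, PMLR 144:150--162, 2021.
arXiv:1909.13676.

\bibitem[Singh et~al.(2009)]{singh}
A.~Singh, A.~Krause, C.~Guestrin, and W.~J. Kaiser.
Efficient informative sensing using multiple robots.
\emph{Journal of Artificial Intelligence Research}, 34:707--755, 2009.

\bibitem[Vondr\'ak(2008)]{vondrak}
J.~Vondr\'ak.
Optimal approximation for the submodular welfare problem in the value oracle
model. In \emph{STOC}, 2008.

\bibitem[Wai et~al.(2016)]{wai}
H.-T. Wai, J.~Lafond, A.~Scaglione, and E.~Moulines.
Decentralized Frank--Wolfe algorithm for convex and non-convex problems.
arXiv:1612.01216, 2016.

\end{thebibliography}

\section*{Appendix A: Assumptions for Theorem~\ref{thm:main}}

We work under the assumptions of \citet{robey}. For all $\bx,\by\in\sP$,
\[
  \norm{\bx-\by}\le D,\qquad
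  \norm{\nabla F(\bx)}\le G,\qquad
  \norm{\nabla F(\bx)-\nabla F(\by)}\le L\norm{\bx-\by}.
\]
Since $\zero\in\sP$ and $F(\zero)=0$, these give
\begin{equation}\label{eq:basic}
  F(\by^*)\le DG
  \qquad\text{and}\qquad
  \norm{\bz}\le D\pnorm{\bz}\quad\text{for all }\bz\in\R^{\Y}.
\end{equation}
For the second inequality, note that $(|z_a|/\pnorm{\bz})_{a\in\Y}$ lies in
$\sP$ when $\bz\ne\zero$.

The matrix $\W$ is nonnegative, symmetric and doubly stochastic, and $\beta$ is
the second largest modulus of its eigenvalues. As the statement of
\eqref{eq:main} presupposes, $n\ge2$ and $\beta<1$. By the spectral theorem,
$\W^k-\frac1n\one\one^{\top}$ has operator norm $\beta^k$, where $\beta^0=1$.
In particular,
\begin{equation}\label{eq:mix}
  \big|(\W^k)_{ij}-1/n\big|\le\beta^k
  \qquad\text{for all } i,j \text{ and all } k\ge0 .
\end{equation}

Finally, Problem~2 of \citet{robey} takes $F$ to be a map into $\R_+$ on the
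domain where it is evaluated, so that $F(\by_i^T)\ge0$. We use this convention
only when $T<2n^2/(1-\beta)$, and we return to it in Remark~\ref{rem}.

\section*{Appendix B: Preliminary Lemmas}

The first lemma concerns only the network, and the second only the objective.
Set
\[
  \delta:=\frac{n}{T(1-\beta)},\qquad
  \bv^t:=\sum_{j=1}^n\bv_j^t\in\sP,\qquad
  \bx(\tau):=\int_0^\tau\bv^{\lceil Ts\rceil}\,ds\quad(0\le\tau\le1).
\]
The path $\bx$ starts at $\zero$, is nondecreasing in every coordinate, and has
speed at most $1$ in the norm $\pnorm{\cdot}$. Hence it stays in $\sP$. It
passes through the network averages $\bx(t/T)=\frac1T\sum_{s=1}^t\bv^s$.

\begin{lemma}\label{lem:network}
For every agent $i$ and every $0\le t\le T$, the vector $\by_i^t$ is nonnegative
and $\pnorm{\by_i^t-\bx(t/T)}\le\delta$.
\end{lemma}

\begin{proof}
Unrolling \eqref{eq:alg} gives
$\by_i^t=\frac nT\sum_{k=0}^{t-1}\sum_j(\W^k)_{ij}\bv_j^{t-k}$, which is
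nonnegative. The part of $\by_i^t-\bx(t/T)$ supported on $\Y_j$ is therefore
\[
  \frac nT\sum_{k=0}^{t-1}\Big((\W^k)_{ij}-\frac1n\Big)\bv_j^{t-k}.
\]
By \eqref{eq:mix}, its $\ell_1$ norm is at most
$\frac nT\sum_{k\ge0}\beta^k=\delta$.
\end{proof}

\begin{lemma}\label{lem:gradient}
\textup{(a)} If $\bx,\by\in\sP$, then
$F(\by)-F(\bx)\le\langle\nabla F(\bx),\by\rangle$.

\noindent\textup{(b)} If $\bz$ is nonnegative and $\pnorm{\bz}\le1+r$, where
$0\le r\le1$, then $\norm{\nabla F(\bz)}\le e^{2nr}G$.
\end{lemma}

\begin{proof}
Let $d_a(\sS):=f(\sS\cup\{a\})-f(\sS\setminus\{a\})$, so that
$\partial_aF(\bz)=\sum_{\sS\subseteq\Y}p_{\bz}(\sS)\,d_a(\sS)$.

(a) Monotonicity and submodularity give
$f(\sA)-f(\sS)\le f(\sA\cup\sS)-f(\sS)\le\sum_{a\in\sA}d_a(\sS)$. Take
expectations over independent sets $\sA\sim p_{\by}$ and $\sS\sim p_{\bx}$.

(b) Since $0\le d_a(\sS)\le f(\{a\})=\partial_aF(\zero)$, we have
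\[
  \norm{\nabla F(\bz)}\le\norm{\nabla F(\zero)}\sum_{\sS}|p_{\bz}(\sS)|
  \le G\prod_{b\in\Y}\big(z_b+|1-z_b|\big).
\]
A factor equals $1$ unless $z_b>1$. This happens at most once in each block,
and the factor is then at most $1+2r\le e^{2r}$.
\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $2n\delta>1$, then the bracket in \eqref{eq:main} is at least
$n^{3/2}\delta DG\ge DG/\sqrt2\ge(1-1/e)F(\by^*)$. The right side of
\eqref{eq:main} is then at most $0$, and we are done. So assume that
$2n\delta\le1$, that is, $T\ge2n^2/(1-\beta)$. It suffices to prove
\eqref{eq:sharp}, because $2n^{3/2}\le n^{5/2}$ and $e\le n^{3/2}$ for $n\ge2$.

Let $\phi(\tau):=F(\bx(\tau))$, and write $\by^*=\sum_j\bu_j$ with
$\bu_j\in\Delta_j$. Consider a time $\tau\le1-\delta$ with
$t/T<\tau<(t+1)/T$ for an integer $t$. By Lemma~\ref{lem:network}, every agent
$j$ satisfies
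\[
  \pnorm{\by_j^t}\le t/T+\delta\le1
  \qquad\text{and}\qquad
  \pnorm{\bx(\tau)-\by_j^t}\le1/T+\delta\le2\delta .
\]
Thus $\by_j^t\in\sP$, and \eqref{eq:basic} gives
$\norm{\nabla F(\bx(\tau))-\nabla F(\by_j^t)}\le2\delta LD$. Since
$\phi'(\tau)=\langle\nabla F(\bx(\tau)),\bv^{t+1}\rangle$, we obtain
\begin{equation}\label{eq:ode}
\begin{aligned}
  F(\by^*)-\phi(\tau)-\phi'(\tau)
  &\le\sum_j\big\langle\nabla F(\bx(\tau)),\,\bu_j-\bv_j^{t+1}\big\rangle\\
  &\le\sum_j\big\langle\nabla F(\bx(\tau))-\nabla F(\by_j^t),\,
     \bu_j-\bv_j^{t+1}\big\rangle
  \ \le\ 2\sqrt n\,\delta LD^2=:\eta .
\end{aligned}
\end{equation}
The first inequality is Lemma~\ref{lem:gradient}(a), and the second is the
choice of $\bv_j^{t+1}$ in \eqref{eq:alg}. The third is Cauchy--Schwarz: as the
blocks are disjoint,
$\sum_j\norm{\bu_j-\bv_j^{t+1}}\le\sqrt n\,\norm{\by^*-\bv^{t+1}}\le\sqrt n\,D$.

By \eqref{eq:ode}, the continuous, piecewise smooth function
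$e^{\tau}\big(F(\by^*)-\eta-\phi(\tau)\big)$ is nonincreasing on $[0,1-\delta]$.
Also, $\phi(0)=0$, and $\phi$ is nondecreasing on $[0,1]$ because $\nabla F$ is
nonnegative on $\sP$. Using $e^{\delta-1}\le1/e+\delta$ and \eqref{eq:basic}, we
conclude that
\begin{equation}\label{eq:mean}
  F(\bx(1))\ge\phi(1-\delta)
  \ge(1-e^{\delta-1})\big(F(\by^*)-\eta\big)
  \ge\Big(1-\frac1e\Big)F(\by^*)-\delta DG-\eta .
\end{equation}

Finally, the segment $\bz_s:=(1-s)\bx(1)+s\by_i^T$, $0\le s\le1$, is
nonnegative, has length at most $\delta D$, and satisfies
$\pnorm{\bz_s}\le1+s\delta$, by Lemma~\ref{lem:network} and \eqref{eq:basic}.
So Lemma~\ref{lem:gradient}(b) yields
\begin{equation}\label{eq:transfer}
  |F(\by_i^T)-F(\bx(1))|\le\delta DG\int_0^1e^{2n\delta s}\,ds
  \le(e-1)\,\delta DG .
\end{equation}
The errors in \eqref{eq:mean} and \eqref{eq:transfer} add up to
$\eta+e\,\delta DG$, which is the error in \eqref{eq:sharp}.
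\end{proof}

\begin{remark}[The convention $F\ge0$]\label{rem}
In place of this convention, one may suppose that $F$ is $G$-Lipschitz between
$\bx(1)$ and $\by_i^T$, as the original proof does. Then \eqref{eq:main} again
holds for every $T$, and neither the case distinction nor
Lemma~\ref{lem:gradient}(b) is needed. Indeed, the lower bound on $F(\bx(1))$ in
\eqref{eq:mean} used only $\delta\le1$ and is trivial for $\delta>1$, so the
total error is at most $\eta+2\delta DG$.

Some such condition is unavoidable for small $T$, because the polynomial $F$ can
be very negative far from the unit cube. Give each agent one action and let
$f(\sS)=\min\{|\sS|,1\}$. Then $F(\by)=1-\prod_j(1-y_j)$, and we may take
$D=G=\sqrt n$ and $L=n$. Place $18$ groups of $m$ agents around a cycle, with
$m$ even, and let $w_{ij}=1/(3m)$ when the groups of $i$ and $j$ are equal or
adjacent. Then $\beta=(1+2\cos(\pi/9))/3$ for every $m$. For $T=2$, the vector
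$\by_i^2$ has one coordinate equal to $9m+3$, another $3m-1$ equal to $3$, and
the rest equal to $0$. Hence $F(\by_i^2)=1-(9m+2)2^{3m-1}$, whereas the bracket
in \eqref{eq:main} grows only polynomially in $m$.
\end{remark}

\end{document}
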